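# Sample-Path Convergence of Hierarchical Blind MIMO Deconvolution with Decreasing Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Touzni, Fijalkow, Larimore, and Treichler showed that the minima of their hierarchical constant modulus criteria restore different sources. Their analysis covers real, i.i.d., sub-Gaussian sources without noise, and treats the adaptive algorithm only in the mean. We prove that the recursion itself converges when it is run with gain $\mu/n$ and a norm safeguard that acts finitely often. The channel is FIR, left invertible, and noise free. The sources are independent, i.i.d., and real or circular, with nonzero fourth cumulants and finite eighth moments, and at least $K$ of them are sub-Gaussian. If the penalty weight exceeds an explicit threshold, then almost surely, from almost every initialization, $K$ simultaneously adapted filters converge to exact equalizers of $K$ different sources. For large enough $\mu$, the error is $O(n^{-1/2+\epsilon})$. The threshold is at most $3/2$ and cannot be lowered. With leakage, convergence to a nearly separating bank persists under small noise and model errors. With a larger weight, temporally dependent sources whose filtered versions are sub-Gaussian are separated up to filtering.

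**Index Terms**—Blind source separation, constant modulus criterion, MIMO convolutional systems, stochastic approximation.

## I. INTRODUCTION

### A. Problem Formulation

A blind multiuser receiver must remove intersymbol and interuser interference without training. The method of [1] adapts several filters at once. Each filter minimizes a constant modulus (CM) cost plus a penalty on its correlations with the preceding outputs. The main result of [1] is that, once the preceding filters separate, every minimum of the next criterion restores a new source.

This does not yet show that the receiver converges on an actual record, for three reasons.

- The filters move simultaneously, and their joint mean update is not a gradient.
- Successive regressors are dependent.
- The data need not push a filter away from a saddle. For two binary sources, the output $y=(s_1+s_2)/2$ takes only the values $0,\pm1$, so the CM error $(y^2-1)y$ vanishes on every sample.

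We prove convergence on individual records and determine the penalty weight it requires. We then relax the noise-free and i.i.d. hypotheses. Robustness was left as further work in [1].

### B. Data Model

An array of $L$ sensors observes $x(n)=[H(z)]s(n)$. There are $P$ sources, and column $p$ of $H(z)$ has degree $Q_p$. Stacking $N$ consecutive observations gives

$$X(n)=TS(n),$$

where $T$ is the convolution matrix and $S(n)$ collects the $s_p(n-t)$ with $0\le t<N_p=N+Q_p$. All quantities are real, with $\alpha=3$, or complex, with $\alpha=2$. We extract $K$ sources under the following assumptions.

**A1)** $T$ has full column rank. Its smallest singular value is $\sigma$.

**A2)** The sources are mutually independent and stationary, with zero mean, unit variance, and finite fourth moments. In the complex case, $E\,s_p(n)s_p(n')=0$ for all $n,n'$.

**A3)** Each source is i.i.d. with $\kappa_p=E|s_p|^4\ne\alpha$. The set $\mathcal S=\{p:\kappa_p<\alpha\}$ has at least $K$ elements.

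**A4)** The largest lag $Q$ in the penalty satisfies $Q\ge\max_pN_p-1$.

The *data moments* are the entries of $X(n)X(n-m)^*$ for $0\le m\le Q$ and the quartic monomials in the real coordinates of $X(n)$. Let $\eta_n$ be the largest deviation of their averages over times $1,\dots,n$ from their expectations.

**A5)** The observed record satisfies $\eta_n=O(n^{-\theta})$ for some $\theta\in(0,1)$.

For i.i.d. sources with finite eighth moments, A5) holds almost surely for every $\theta<1/2$. Indeed, each sum splits into finitely many i.i.d. sums, to which the law of the iterated logarithm applies.

### C. Related Work

*1) Analyses of the criteria:* The CM cost is due to Godard [2] and to Treichler and Agee [3]. Multiuser versions use deflation [4], symmetric decorrelation [5], fourth-order penalties [6], or delay control [7]. Their global convergence results concern stationary points of expected costs.

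The weight of the sequential decorrelation penalty was studied in [1] and by Luo, Chambers, and Lambotharan [8]. Proposition 1 below is a Hessian calculation of the same kind, and we claim no priority for its special cases, such as the value $4/3$ for binary sources. Local guarantees for one CM filter under interference are given in [9]. Contrasts for non-i.i.d. sources appear in [10], and the source-by-source scaling argument of Section VI-B comes from that line of work.

*2) Analyses of recursions:* Comparison with a mean differential equation is classical [11], as are expanding truncations [12]. The classical theorems on avoiding saddles [13], [14] require noise in an unstable direction, which fails in the example above. Avoidance through random initialization is proved for deterministic methods in [15], [16]. The Łojasiewicz inequality is used to prove convergence to a point in [17], [18].

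We adapt these ideas to a fixed data record and to the hierarchy. To our knowledge, the resulting Theorems 1–3 are the first global sample-path guarantees for this receiver.

### D. Organization

Section II defines separating banks. Section III gives the algorithm and the main theorem. Sections IV and V analyze the extrema and the recursion, and Section VI treats robustness. Four general lemmas are proved in the appendices.

## II. CHANNEL INVERTIBILITY

Assumption A1) holds when $L>P$, $H(z)$ is irreducible and column reduced, and $N$ is large enough [1, Lemma 1]. A filter $g$ has output $y=g^*X=f^*S$, where $f=T^*g$. By A1), every $f$ is attainable. The entries of $f$ belonging to source $p$ form its *block* $f^p$.

*Definition 1:* A bank $(g_1,\dots,g_k)$ is *separating* if

$$y_l(n)=\epsilon_l\,\kappa_{p_l}^{-1/2}s_{p_l}(n-t_l),\qquad |\epsilon_l|=1,\quad l\le k,$$

for some delays $t_l$ and distinct $p_l\in\mathcal S$.

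Without noise, the component of $g$ orthogonal to the range of $T$ affects no output and is never updated. We discard it, except in Section VI-A.

Derivatives are taken in real coordinates. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A minimum $g$ is *nondegenerate* if its Hessian is positive definite on the normal space of the orbit $\{\epsilon g:|\epsilon|=1\}$. The letters $c,C$ denote positive constants that may change from line to line.

## III. HIERARCHICAL CRITERIA

### A. Cost Functions

Let $R(m)=E\,X(n)X(n-m)^*$. The criteria of [1] are

$$\Phi_k=E(|g_k^*X|^2-1)^2+\beta\sum_{l<k}\sum_{|m|\le Q}|g_k^*R(m)g_l|^2. \tag{1}$$

We have set the dispersion constant to one, which only rescales the filters.

### B. Adaptive Optimization

For $m\ge0$, put $\hat R_n(m)=n^{-1}\sum_{i=1}^nX(i)X(i-m)^*$ and $\hat R_n(-m)=\hat R_n(m)^*$. Fix $\mu>0$. From a starting time $n_0\ge1$, all filters are updated together:

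$$g_k\leftarrow g_k-\frac\mu n\Big[4(|g_k^*X(n)|^2-1)X(n)X(n)^*+2\beta\sum_{l<k}\sum_{|m|\le Q}v_{lm}v_{lm}^*\Big]g_k, \tag{2}$$

where $v_{lm}=\hat R_n(m)g_l$. This is the algorithm of [1] with decreasing gains in place of constant ones.

The *safeguarded* version also keeps a bound, initially any positive number. Whenever an update takes the norm of the bank above this bound, the bank is halved repeatedly until its norm is at most one, and the bound is doubled.

### C. Main Result

Define

$$\beta^*=\max_{p\in\mathcal S}\frac{2\kappa_p(\alpha-\kappa_p)}{\alpha}\le\frac\alpha2,\qquad \lambda=4\sigma^2\min_{p\in\mathcal S}\frac{\alpha-\kappa_p}{\kappa_p}.$$

**Theorem 1:** Assume A1)–A5). In (i)–(iii), let $\beta>\beta^*$.

(i) For every $n_0$ and Lebesgue-almost every initial bank, the safeguard acts finitely often, and the safeguarded algorithm converges to a separating bank. The error is $O(n^{-\theta'})$ for every $\theta'<\min(\theta,\mu\lambda)$.

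(ii) Let $B$ be a bounded set of banks. For all sufficiently large $n_0$, the same convergence holds without the safeguard from almost every point of $B$.

(iii) Suppose that the sources are bounded and that the initial bank is drawn from a density on $B$, independently of the data. Then (2), without the safeguard, converges to a separating bank with probability at least $1-Ce^{-cn_0}$, where $c,C$ do not depend on $n_0$.

(iv) Let $K\ge2$ and $0\le\beta<\beta^*$. For all sufficiently large $n_0$, there is a nonempty open set of initial banks from which the first two filters of (2) converge to equalizers of the same source.

The binary example in Section I-A shows that "almost every" cannot be replaced by "every."

In our normalization, [1] takes $\beta$ beyond $2\max_p\kappa_p$, where the stationary points that repeat a source disappear. These points are already unstable above $\beta^*$.

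| Sources | $2\max_p\kappa_p$ | $\beta^*$ |
|---|---|---|
| BPSK (real) | 2 | 4/3 |
| 16-QAM | 2.64 | 0.8976 |
| Supremum over real sub-Gaussian laws | 6 | 3/2 |
| Supremum over circular sub-Gaussian laws | 4 | 1 |

## IV. EXTREMA ANALYSIS

**Proposition 1:** Assume A1)–A4). Let $k\le K$, and let $(g_1,\dots,g_{k-1})$ be separating.

(a) If $\beta>\beta^*$, every stationary point of $\Phi_k$ in $g_k$ is a strict saddle or extends the bank to a separating one. Points of the second kind are nondegenerate minima, with normal Hessian eigenvalues at least $\lambda$.

(b) If $K\ge2$ and $0\le\beta<\beta^*$, there is a separating $g_1$ for which $\Phi_2$ has a nondegenerate minimum restoring the same source.

*Proof:* Call a source *used* if a preceding filter restores it. For a coordinate $i$ of $f=T^*g_k$, let $\kappa_i$ be the fourth moment of its source and put $\nu_i=\alpha-\kappa_i$. Set $d_i=1-\beta/(2\kappa_i)$ if that source is used, and $d_i=1$ otherwise. With $\rho=|f|^2$, independence and A4) give

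$$\Phi_k=\alpha\rho^2-\sum_i\nu_i|f_i|^4-2\sum_id_i|f_i|^2+1.$$

Stationarity means that

$$f_i\,(\alpha\rho-d_i-\nu_i|f_i|^2)=0\quad\text{for all }i. \tag{3}$$

The second derivative along a vanishing coordinate is $4(\alpha\rho-d_i)$.

Let $f$ be stationary with positive semidefinite Hessian, and take a coordinate of an unused source in $\mathcal S$. If it vanishes, the second derivative gives $\alpha\rho\ge1$. Otherwise, (3) gives $\alpha\rho>1$. In both cases $\alpha\rho\ge1$, so $f\ne0$, and (3) forces every coordinate with $\nu_i<0$ to vanish.

Suppose that two coordinates $i,j$ are nonzero. Change their squared moduli by $t$ and $-t$, keeping their phases. The second derivative in $t$ is $-2(\nu_i+\nu_j)<0$, a contradiction.

Thus only one coordinate $i$ is nonzero, and $\rho=d_i/\kappa_i$. If its source is used, then $\alpha\rho\ge1$ reads $\beta\le2\kappa_i(\alpha-\kappa_i)/\alpha$. For $\beta>\beta^*$, the source is therefore unused and $\rho=1/\kappa_i$.

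At a stationary point with one nonzero coordinate $i$, the Hessian in $f$ has eigenvalue $8d_i$ radially, zero along the phase in the complex case, and $4(\alpha d_i/\kappa_i-d_j)$ on each other coordinate $j$. For an unused source in $\mathcal S$, all eigenvalues other than the phase eigenvalue are at least $4(\alpha-\kappa_i)/\kappa_i$, since $\kappa_i\ge1$. Passing from $f$ to $g$ multiplies this lower bound by $\sigma^2$. This proves (a).

For (b), let $g_1$ restore a source attaining $\beta^*$, and let $i$ belong to that source. Then $\alpha d_i/\kappa_i>1\ge d_j$ for all $j$, so the corresponding point is a nondegenerate minimum. ∎

## V. CONVERGENCE ANALYSIS

### A. Polynomial Recursions

Consider a deterministic recursion in $\mathbb R^d$,

$$z_{n+1}=z_n-\frac\mu n\,h_n(z_n).$$

Here the $h_n$ and a reference field $h$ are polynomial maps of degree at most three. Assume that the flow $\varphi_t$ of $\dot z=-h(z)$ exists for all $t\ge0$. This holds if $h=\nabla V$ with $V\ge0$.

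Let $\Psi_{n,i}$ be the map $z_n\mapsto z_i$, and put $\tau=\mu\log2$. Using any norm on polynomial coefficients, define

$$e_n=\frac1n+\max_{n\le i<2n}\Big\|\sum_{l=n}^i\frac\mu l(h_l-h)\Big\|,\qquad b_n=\sum_{l=n}^{2n-1}\frac\mu l\|h_l\|.$$

**Lemma 1:** For every compact $\Omega$ and every $b>0$, there are $C,e_*>0$ such that $b_n\le b$ and $e_n\le e_*$ imply

$$\|\Psi_{n,i}-\varphi_{\mu\log(i/n)}\|_{C^1(\Omega)}\le Ce_n,\qquad n\le i\le2n.$$

In the next three lemmas, the sequence $b_n$ is assumed bounded.

**Lemma 2:** Let $e_n=O(n^{-\theta})$ with $\theta>0$, and let $z_n$ be bounded. Suppose that a polynomial $W$ satisfies

$$\langle\nabla W,h\rangle\ge c|h|^2,\qquad|\nabla W|\le C|h| \tag{4}$$

on the arcs $\{\varphi_t(z_n):0\le t\le\tau\}$ for all large $n$. Then $z_n$ converges to a zero of $h$. In particular, this applies when $h=\nabla W$.

Call a polynomial map *regular* if its Jacobian determinant is not identically zero. Such a map is a local diffeomorphism outside a null set, so its preimages of null sets are null.

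**Lemma 3:** Let $h=\nabla V$ and $e_n\to0$, and let every update map be regular. The initial points whose trajectories converge to a strict saddle of $V$ form a null set.

**Lemma 4:** Let $h=\nabla V$, and let $\mathcal M$ be a compact manifold of stationary points with normal Hessian eigenvalues at least $\lambda>0$. For small $r=\operatorname{dist}(z,\mathcal M)$,

$$\operatorname{dist}(\varphi_\tau(z),\mathcal M)\le(2^{-\mu\lambda}+Cr)\,r. \tag{5}$$

If $e_n=O(n^{-\theta})$ and $z_n\to\bar z\in\mathcal M$, then $|z_n-\bar z|=O(n^{-\theta'})$ for every $\theta'<\min(\theta,\mu\lambda)$.

*Proofs:* See Appendices A and B.

### B. Boundedness and Saddles

To prepare for Section VI, we allow a leakage term $\delta|g_k|^2$ in (1), which adds $2\delta I$ inside the brackets of (2). We assume $\eta_n\to0$ and one of two settings:

- $\delta=0$, A1) and A2) hold, and $S(n)$ has nonsingular covariance;
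- $0<\delta<1/(2\mu)$, the record is arbitrary, and expectations mean limits of time averages.

Let $G_k=\nabla_{g_k}\Phi_k$ and $h=(G_1,\dots,G_K)$. Put $\bar\eta_n=\sup_{l\ge n-1}\eta_l$. When $\bar\eta_n\le1$,

$$e_n\le C(\bar\eta_n+1/n),\qquad b_n\le C. \tag{6}$$

Indeed, the CM coefficients in (2) are linear in the data moments, so summation by parts bounds their contribution to $e_n$. The penalty coefficients at time $l$ are within $O(\eta_l)$ of their limits. Finally, $\|h_l\|\le C(1+|X(l)|^4)$, and the averages of $|X(l)|^4$ are bounded.

We can also view filter $k$ as a recursion on its own. If the preceding filters converge to $\bar g_1,\dots,\bar g_{k-1}$, its reference field is $\nabla V_k$, where $V_k$ is $\Phi_k$ with those limits inserted. For this recursion, $b_n$ is bounded and

$$e_n\le C\Big(\bar\eta_n+\frac1n+\sup_{i\ge n,\ l<k}|g_l(i)-\bar g_l|\Big) \tag{7}$$

for large $n$.

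**Proposition 2:** The following hold in both settings.

(a) For every bounded $B$, there are $\eta_*>0$, $n_*$, and a bounded set $B'$ such that trajectories of (2) started in $B$ stay in $B'$ whenever $n_0\ge n_*$ and $\bar\eta_{n_0}\le\eta_*$.

(b) The safeguard acts finitely often. In particular, safeguarded trajectories are bounded.

(c) With or without the safeguard, almost every initial bank has the following property. For each $k$, if the first $k$ filters converge, then $\bar g_k$ is not a strict saddle of $V_k$.

*Proof:* (a) Put $\rho=E|y_k|^2$. The penalty is a nonnegative quadratic form in $g_k$, and $E|y_k|^4\ge\rho^2$. Hence

$$\langle g_k,G_k\rangle\ge4\rho^2-4\rho+2\delta|g_k|^2\ge4\rho-4+2\delta|g_k|^2. \tag{8}$$

In either setting, the flow satisfies $\frac d{dt}|g_k|^2\le8-c|g_k|^2$, whatever the other filters do. It therefore exists for all positive times.

A sufficiently large product of balls $\Omega\supset B$ is forward invariant, and $\varphi_\tau$ maps it into its interior. By Lemma 1 and (6), for suitable $\eta_*,n_*$ and all $n\ge n_0$, we have $\Psi_{n,2n}(\Omega)\subset\Omega$. The intermediate iterates stay within distance one of $\Omega$.

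(b) Apply (a) to the unit ball. If the safeguard acted infinitely often, some action would occur late enough for (a) to apply and would leave a bound larger than every norm in $B'$. No further action could occur, a contradiction.

(c) The Jacobian of (2) is block triangular. Let $J_{k,n}(g_1,\dots,g_k)$ be the determinant of its $k$th diagonal block.

When $g_1=\dots=g_{k-1}=0$, the eigenvalues of that block have the form $1-(\mu/n)(2\delta+\xi)$. Here $\xi$ is $0$, $(12|y_k|^2-4)|X(n)|^2$, or $(4|y_k|^2-4)|X(n)|^2$. These eigenvalues are all nonzero if $X(n)=0$ or if $|y_k|$ is large. Thus $J_{k,n}$ is a nonzero polynomial, and the joint update of the first $k$ filters is regular for every $k$.

The values of $(g_1,\dots,g_{k-1})$ for which $J_{k,n}$ vanishes identically in $g_k$ form a null set. Pulling these sets back to time $n_0$, we see that for almost every initialization of the first $k-1$ filters, all update maps of filter $k$ are regular.

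Fix such an initialization for which those filters converge. By (7) and Lemma 3, the initial values of $g_k$ leading to a strict saddle form a null set. The exceptional set of banks is Borel, so Fubini's theorem proves (c) for (2), at every starting time.

After its last safeguard action, a safeguarded trajectory follows (2). Its state at that time is the image of the initial bank under one of countably many compositions of updates and halvings. Each composition pulls null sets back to null sets, so (c) holds for this version too. ∎

### C. Proof of Theorem 1

Let $\beta>\beta^*$, and take a bounded trajectory outside the null set of Proposition 2(c). Suppose that its first $k-1$ filters converge to a separating bank at the stated rate. By (7), the recursion for filter $k$ has $e_n=O(n^{-\theta'})$ for every $\theta'<\min(\theta,\mu\lambda)$.

By Lemma 2, this filter converges to a stationary point of $V_k$. The limit is not a strict saddle, so Proposition 1(a) shows that it extends the separating bank. Lemma 4 gives the stated rate. Induction on $k$, together with Proposition 2(a) and (b), proves (i) and (ii).

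For bounded sources, split each time average into finitely many i.i.d. sums. Hoeffding's inequality and a union bound give $\Pr(\bar\eta_{n_0}>\eta_*)\le Ce^{-cn_0}$. Since $\eta_*$ and $n_*$ are deterministic and A5) holds almost surely, this proves (iii).

For (iv), let $\mathcal M_1,\mathcal M_2$ be the orbits of the two filters in Proposition 1(b), and let $r_1,r_2$ be the distances to them. The criterion $\Phi_2$ is the same for all $g_1\in\mathcal M_1$. By (5), Gronwall's inequality, and Lemma 1, the distances after applying $\Psi_{n,2n}$ satisfy, locally,

$$r_1'\le\zeta r_1+o(1),\qquad r_2'\le\zeta r_2+Cr_1+o(1),$$

with $\zeta<1$.

Choose small $\epsilon_1,\epsilon_2>0$ with $C\epsilon_1<(1-\zeta)\epsilon_2/2$. For large $n$, the set $\{r_1\le\epsilon_1,\ r_2\le\epsilon_2\}$ is invariant under $\Psi_{n,2n}$. By (5), the only nearby stationary points of the two criteria lie on the orbits. Lemmas 2 and 4, applied to each filter in turn, give convergence to $\mathcal M_1\times\mathcal M_2$ from this set. ∎

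## VI. ROBUSTNESS ANALYSIS

### A. Noise and Model Errors

We now assume only that the moments of the record are close to those of the model. This allows weak noise, which may be colored or non-Gaussian, small unmodeled channel tails, and weak dependence between sources.

**Theorem 2:** Fix a model satisfying A1)–A4), a weight $\beta>\beta^*$, and $\mu>0$. There are $\delta_0,c_0,C>0$ with the following property.

Let $0<\delta\le\delta_0$. Suppose that the averaged data moments of a record converge, with error $O(n^{-\theta})$ for some $\theta>0$, to limits within $c_0\delta^2$ of the model values. Then, from almost every initial bank, the safeguarded algorithm with leakage $\delta$ converges to a bank within $C\delta$ of a separating bank of the model.

*Proof:* We repeat the induction of Section V-C. Suppose that the first $k-1$ filters converge at a polynomial rate to limits within $O(\delta)$ of a separating bank in the range of $T$. Let $V$ be the model criterion for that separating bank. There are finitely many possible $V$, since $V$ depends only on the set of used sources. Write

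$$V_k(g)=V'(g)+\delta|g|^2+\Delta(g),$$

where $V'$ uses the model moments and the actual preceding limits.

Both $V$ and $V'$ depend only on the projection $g_\parallel$ of $g$ onto the range of $T$. The coefficients of $V'-V$ are $O(\delta)$. The polynomial $\Delta$ has only terms of degrees two and four, with coefficients $O(c_0\delta^2)$. For small $c_0$ and $\delta\le1$,

$$\|\nabla^2\Delta\|\le\delta,\qquad|\nabla\Delta|\le\delta|g|\qquad\text{when }|g|^2\le1/\delta. \tag{9}$$

By Lemma 2 and Proposition 2, filter $k$ converges to a stationary point $g$ of $V_k$ with positive semidefinite Hessian. By (8), $\rho\le1$ and $|g|^2\le1/(2\delta)$.

Put $g_\perp=g-g_\parallel$. Stationarity gives $2\delta g_\perp=-(\nabla\Delta)_\perp$, so $|g_\perp|\le|g|/2$. Hence, for small $\delta$,

$$1\ge\rho\ge\sigma^2|g_\parallel|^2-O(\delta^2)|g|^2\ge\tfrac12\sigma^2|g|^2.$$

Thus $g$ is bounded independently of $\delta$. It follows that $\nabla\Delta(g)=O(\delta^2)$ and $g_\perp=O(\delta)$.

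As $\delta\to0$, every accumulation point of such $g$ is stationary for $V$ with positive semidefinite Hessian. By Proposition 1(a) and compactness, $g$ is therefore close to a separating extension $\bar g$ when $\delta_0$ is small. Since $\nabla V(g)=O(\delta)$ and the orbit of $\bar g$ is nondegenerate, the distance to that orbit is $O(\delta)$. Take $\bar g$ to be its nearest point.

By (9), $\nabla^2V_k(g)\succeq\nabla^2V'(g)+\delta I$. The right side is positive definite on the direct sum of $\ker T^*$ and the normal space at $\bar g$ within the range of $T$. This sum has real codimension zero in the real case and one in the complex case. Since $V_k$ is phase invariant, $g$ is a nondegenerate minimum. Lemma 4 gives a polynomial rate, which completes the induction. ∎

### B. Temporally Dependent Sources

A *filtered version* of source $p$ is a signal $u(n)=\sum_{0\le t<N_p}a_ts_p(n-t)$ with $a\ne0$. We replace A3) by the following assumption.

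**A3′)** $K\le P$. The spectral measure of each source has infinite support, and every filtered version satisfies $E|u|^4<\alpha(E|u|^2)^2$.

Let $\gamma$ be the minimum of $\sum_{|m|\le Q}|E\,u(n)\overline{v(n-m)}|^2$ over pairs of unit-variance filtered versions of a common source.

We have $\gamma>0$. To see this, let $a(\omega),b(\omega)$ be the two frequency responses and $\pi_p$ the spectral measure. By A4), $a\bar b$ is a trigonometric polynomial of degree at most $Q$. If all the correlations vanished, then $\int|ab|^2d\pi_p=0$, contradicting A3′). Compactness gives the claim. Infinite spectral support also makes the covariance of $S(n)$ nonsingular.

**Theorem 3:** Assume A1), A2), A3′), A4), and A5), and let $\beta>2\alpha/\gamma$. From almost every initial bank, the safeguarded algorithm without leakage converges to a bank whose outputs are filtered versions of $K$ different sources.

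*Proof:* The minima may now be degenerate, so Lemma 4 is unavailable. We instead construct a function satisfying (4). Put $A_l=|G_1|+\dots+|G_l|$. The induction hypothesis for the filters $l<k$ has three parts:

1. They converge to a zero of $(G_1,\dots,G_{k-1})$.
2. Each limiting $f_l$ occupies one block $p_l$, the $p_l$ are distinct, and each output power exceeds $1/\alpha$.
3. Near this limit, the part of $f_l$ outside block $p_l$ is $O(A_l)$.

Let the preceding filters be near their limits, and let $g_k$ range over a bounded set. Replace each preceding $f_l$ by its block $p_l$. This changes $G_k$ by $O(A_{k-1})$.

Let $y^p$ be the contribution of source $p$ to $y_k$. Put $\rho_p=E|y^p|^2$, $\rho=\sum_p\rho_p$, and $D_p=\alpha\rho_p^2-E|y^p|^4$. Then $0<D_p\le\alpha\rho_p^2$ whenever $f_k^p\ne0$. After the replacement, the criterion is

$$\alpha\rho^2-2\rho+1-\sum_pD_p+\beta\sum_pB_p.$$

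Here $B_p$ is a quadratic form in $f_k^p$. It vanishes for unused sources and is at least $\gamma\rho_p/\alpha$ for used ones. The derivative of the criterion under scaling of block $p$ is

$$Z_p=4(\alpha\rho-1)\rho_p-4D_p+2\beta B_p,\qquad\text{and}\qquad |Z_p|\le C|f_k^p|A_k. \tag{10}$$

For a used source, $Z_p\ge(2\beta\gamma/\alpha-4)\rho_p\ge c|f_k^p|^2$. Hence $f_k^p=O(A_k)$.

Return to the actual filters. By the last bound and part 3, the correlations between outputs $l<i\le k$ are $O(A_i)$. Therefore $\nabla_{g_l}\Phi_i=O(A_i)$. Set $W=\sum_{i\le k}\epsilon^i\Phi_i$ and $h=(G_1,\dots,G_k)$. Then

$$\langle\nabla W,h\rangle\ge\sum_i\epsilon^i|G_i|^2-C\sum_i\sum_{l<i,\ j\le i}\epsilon^i|G_l||G_j|\ge(1-C\sqrt\epsilon)\sum_i\epsilon^i|G_i|^2,$$

because $i-(l+j)/2\ge1/2$. We also have $|\nabla W|\le C|h|$. Thus (4) holds for a small fixed $\epsilon$.

The arcs in Lemma 2 eventually lie in the region just considered, since the preceding filters approach an equilibrium of their own subsystem. Hence filter $k$ converges to a stationary point, and by Proposition 2(c) we may assume that it is not a strict saddle.

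The used blocks of the limit vanish. The limit is nonzero, since at zero an unused block gives negative curvature. If two blocks $p,q$ were nonzero, transferring power between them with their shapes fixed would give second derivative $-2(D_p/\rho_p^2+D_q/\rho_q^2)<0$. Exactly one unused block $p$ is therefore nonzero, and $Z_p=0$ gives $\alpha\rho-1=D_p/\rho>0$.

Near this limit, every other unused block $q$ satisfies $Z_q\ge c\rho_q$, since $D_q\le\alpha\rho_q^2$. By (10), $f_k^q=O(A_k)$. All three parts of the hypothesis now hold for filter $k$. ∎

Theorem 3 also covers channels with common zeros. Let $H(z)=H_0(z)\operatorname{diag}(a_p(z))$, where $H_0$ satisfies A1) and the $a_p$ are arbitrary nonzero polynomials. Let the symbols be i.i.d. and sub-Gaussian, satisfy A2), and have finite eighth moments.

Absorb each $a_p$ into its source and normalize the variance. A filtered version with total impulse response $w$ then has

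$$\alpha(E|u|^2)^2-E|u|^4=(\alpha-\kappa_p)\sum_t|w_t|^4>0,$$

where $\kappa_p$ is the fourth moment of the symbols. Thus A3′) holds for $K\le P$, and A5) holds almost surely. The users are separated even if the $a_p$ vanish on the unit circle.

## VII. CONCLUSION

With decreasing gain and a simple safeguard, the hierarchical CM receiver converges on every record satisfying A1)–A5), from almost every start, whenever $\beta>\beta^*$. No noise has to be injected, and no filter has to wait for its predecessors. Below $\beta^*$, a source can be captured twice from an open set of starts. Theorems 2 and 3 give weaker forms of separation for perturbed models and dependent sources.

We have not treated constant gains or the boundary case $\beta=\beta^*$, nor bounded the dependence of the transient on the dimension.

## APPENDIX A

### A. Proof of Lemma 1

Let $\Omega'$ be a closed ball containing the unit neighborhood of all arcs $\varphi_t(\Omega)$, $0\le t\le\tau$. Suppose that $z_n\in\Omega$ and $z_n,\dots,z_{i-1}\in\Omega'$. Put $U_l=\sum_{r=n}^l(\mu/r)(h_r-h)$. Summation by parts gives

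$$\sum_{l=n}^{i-1}\frac\mu l(h_l-h)(z_l)=U_{i-1}(z_{i-1})-\sum_{l=n}^{i-2}\big[U_l(z_{l+1})-U_l(z_l)\big].$$

This is $O(e_n)$, because $\|U_l\|\le e_n$ and $\sum_l|z_{l+1}-z_l|\le Cb$.

The points $w_l=\varphi_{\mu\log(l/n)}(z_n)$ satisfy $w_i=z_n-\sum_{l=n}^{i-1}(\mu/l)h(w_l)+O(1/n)$. Therefore

$$|z_i-w_i|\le Ce_n+C\sum_{l=n}^{i-1}\frac\mu l|z_l-w_l|.$$

The discrete Gronwall inequality gives $|z_i-w_i|\le Ce_n$. For small $e_*$, this keeps $z_i$ in $\Omega'$, so the estimate holds by induction up to $i=2n$.

For the derivatives, apply the same argument to the polynomial fields $(z,u)\mapsto(h_l(z),Dh_l(z)u)$ on $\Omega\times\{|u|\le1\}$. Their iterates are $(\Psi_{n,i}(z),D\Psi_{n,i}(z)u)$, and their reference flow is $(\varphi_t(z),D\varphi_t(z)u)$. ∎

## APPENDIX B

Put $x_j=z_{2^j}$ and $q=2^{-\theta}$. For a bounded trajectory with $e_n=O(n^{-\theta})$, Lemma 1 gives

$$x_{j+1}=\varphi_\tau(x_j)+O(q^j). \tag{11}$$

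### A. Proof of Lemma 2

Let $a_j=|h(x_j)|$. Along the flow, $\frac d{dt}h=-Dh\,h$, so $|h|$ stays between $ca_j$ and $Ca_j$ on the arc from $x_j$. By (4), (11), and Taylor's formula,

$$W(x_{j+1})\le W(x_j)-ca_j^2+Ca_jq^j+Cq^{2j},\qquad|x_{j+1}-x_j|\le C(a_j+q^j).$$

For a large constant $A$, the bounded sequence $w_j=W(x_j)+Aq^{2j}$ therefore satisfies

$$w_j-w_{j+1}\ge c(a_j+q^j)^2.$$

It decreases strictly to a limit $w_\infty$, and $a_j\to0$.

The Łojasiewicz inequality (see [17]) states that near any point $x$, a real analytic $W$ satisfies $|W-W(x)|^\vartheta\le C|\nabla W|$ for some $\vartheta\in[1/2,1)$. The accumulation points of $(x_j)$ form a compact set on which $W=w_\infty$. A finite cover gives a single $\vartheta$ such that $(w_j-w_\infty)^\vartheta\le C(a_j+q^j)$ for large $j$. By concavity,

$$(w_j-w_\infty)^{1-\vartheta}-(w_{j+1}-w_\infty)^{1-\vartheta}\ge\frac{(1-\vartheta)(w_j-w_{j+1})}{(w_j-w_\infty)^\vartheta}\ge c(a_j+q^j).$$

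Hence $\sum_j|x_{j+1}-x_j|<\infty$, and $x_j$ converges to a zero of $h$. Lemma 1 extends the convergence to the intermediate times. ∎

### B. Proof of Lemma 3

At a strict saddle $\bar z$, the matrix $M=D\varphi_\tau(\bar z)=\exp(-\tau\nabla^2V(\bar z))$ is symmetric and positive definite. Split the space into $E_u\ne\{0\}$, where its eigenvalues exceed one, and $E_u^\perp$, where they are at most one. Choose $\epsilon>0$ so that the former are at least $1+5\epsilon$.

By Lemma 1, there is an open ball $U$ about $\bar z$ on which $\|D\Psi_{2^j,2^{j+1}}-M\|\le\epsilon$ for all large $j$. Fix such a $j$, and consider two distinct trajectories that lie in $U$ at all dyadic times from $2^j$ on.

Write their difference at time $2^j$ as $(u,v)\in E_u\oplus E_u^\perp$. If $|u|\ge|v|$, the next difference satisfies

$$|u'|\ge(1+3\epsilon)|u|,\qquad|v'|\le(1+2\epsilon)|u|\le|u'|.$$

The difference would then grow without bound, which is impossible in $U$. Thus $|u|<|v|$ for every such pair. The possible states at time $2^j$ lie on a Lipschitz graph over a subset of $E_u^\perp$, which is a null set.

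By regularity, its preimage at the starting time is null. Countably many of the balls $U$ cover all strict saddles. Taking the union over these balls and over $j$ finishes the proof. ∎

### C. Proof of Lemma 4

Let $p$ be a point of $\mathcal M$ nearest to $z$. Then $z-p$ is normal to $\mathcal M$, and

$$\varphi_\tau(z)-p=e^{-\tau\nabla^2V(p)}(z-p)+O(|z-p|^2).$$

This proves (5).

If $z_n\to\bar z\in\mathcal M$, then by (11) the distances $r_j=\operatorname{dist}(x_j,\mathcal M)$ satisfy

$$r_{j+1}\le(2^{-\mu\lambda}+o(1))r_j+Cq^j.$$

Hence $r_j=O(2^{-\theta'j})$ for $0<\theta'<\min(\theta,\mu\lambda)$. Since $|x_{j+1}-x_j|\le C(r_j+q^j)$, summation gives $|x_j-\bar z|=O(2^{-\theta'j})$. Lemma 1 gives the same bound at the intermediate times. ∎

## REFERENCES

[1] A. Touzni, I. Fijalkow, M. G. Larimore, and J. R. Treichler, "A globally convergent approach for blind MIMO adaptive deconvolution," *IEEE Trans. Signal Processing*, vol. 49, pp. 1166–1178, 2001.

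[2] D. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, 1980.

[3] J. R. Treichler and B. Agee, "A new approach to multipath correction of constant modulus signals," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 31, 1983.

[4] J. K. Tugnait, "Blind spatio-temporal equalization and impulse response estimation for MIMO channels using a Godard cost function," *IEEE Trans. Signal Processing*, vol. 45, 1997.

[5] C. B. Papadias and A. Paulraj, "A constant modulus algorithm for multiuser signal separation in presence of delay spread using antenna arrays," *IEEE Signal Processing Lett.*, vol. 4, 1997.

[6] Y. Li and K. J. R. Liu, "Adaptive blind source separation and equalization for multiple-input/multiple-output systems," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[7] A. Ikhlef, K. Abed-Meraim, and D. Le Guennec, "Blind signal separation and equalization with controlled delay for MIMO convolutive systems," *Signal Process.*, vol. 90, 2010.

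[8] Y. Luo, J. A. Chambers, and S. Lambotharan, "Global convergence and mixing parameter selection in the cross-correlation constant modulus algorithm for the multi-user environment," *IEE Proc. Vision, Image, Signal Process.*, vol. 148, 2001.

[9] P. Schniter and C. R. Johnson, Jr., "Sufficient conditions for the local convergence of constant modulus algorithms," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[10] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: A contrast function approach," *Signal Process.*, vol. 81, 2001.

[11] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[12] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

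[14] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

[15] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[16] I. Panageas, G. Piliouras, and X. Wang, "First-order methods almost always avoid saddle points: The case of vanishing step-sizes," in *Proc. NeurIPS*, 2019.

[17] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[18] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.
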